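\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathcal{R}}
\newcommand{\node}[1]{\langle #1\rangle}
\newcommand{\spc}{\rightsquigarrow}
\newcommand{\tspc}{\dashrightarrow}
\newcommand{\sat}{\vDash}
\newcommand{\vphi}{\varphi}
\newcommand{\occ}[1]{\mathsf{occurred}_{#1}(e)}
\newcommand{\occurs}{\mathsf{occurs}(e)}
\newcommand{\fip}{\mathsf{fip}}
\newcommand{\bij}{\mathit{max}_{ij}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\restate}[2]{\par\medskip\noindent\textbf{#1.} \textit{#2}}

\title{Agent-time Knowledge Gain and Minimal Slowdowns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Zvi and Moses showed that, in a synchronous network with bounded delays,
nested agent-time knowledge of an external input requires a communication
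pattern called an uneven centipede, and agent-time common knowledge requires an
uneven broom. We give one short, self-contained proof of both theorems. It slows
down a minimal portion of the run that makes a given fact false, and reads the
pattern off the first nodes of that portion. The only technical step is an
induction on time. The setting is the original one: finitely many agents,
discrete time, finite upper bounds on delays, and finite sets of agent-time
nodes. The proof covers the full information protocol and, once silence is
counted as a message, every deterministic protocol.
\end{abstract}

\section{Introduction}\label{sec:intro}

A series of works by Ben-Zvi and Moses asks what communication must take place
before agents who share a clock, and who know bounds on message delays, can
coordinate their responses to a spontaneous
event~\cite{BzM10,Bz11,BzM12,BzM13,BzM14}. The answer goes through knowledge.
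In~\cite{BzM12} knowledge is attributed to a \emph{node} $\node{i,t}$, which
stands for agent~$i$ at time~$t$, and the central result is a knowledge gain
theorem. If node $\alpha_k$ knows that $\alpha_{k-1}$ knows \dots\ that
$\alpha_1$ knows of an external input, then the run contains an \emph{uneven
centipede}. This is a message chain from the input to $\alpha_k$, from successive
points of which the delay bounds guarantee that $\alpha_1,\alpha_2,\ldots$ can be
reached. A companion theorem says that common knowledge among a set of nodes
requires an \emph{uneven broom}, in which one point of the chain carries all of
the guarantees.

The known proof finds a shorter centipede in an auxiliary run, repairs it, and
transports it back to the given run. A broom is then extracted from a very long
centipede by the pigeonhole principle. Here we obtain both structures directly.

Take the causal future of the input, and \emph{slow it down}: cancel the inputs
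in it, and postpone every delivery in it to its deadline. Now the input does not
occur, so nobody knows of it. Next restore the nodes one by one, in causal order,
for as long as this can be done with the knowledge in question remaining false.
When we get stuck, any node $\theta$ that could be restored next would make the
knowledge true, and so would change the state of every knower. But everything
after $\theta$ is still slow, so a change at $\theta$ spreads no faster than the
bounds guarantee. Hence $\theta$ has a guarantee to every knower. Doing this once
gives a broom. Doing it once for each operator of a nested formula, from the
inside out, gives a centipede.

This paper makes the following contributions, all in the model of
Section~\ref{sec:model}.
\begin{itemize}
\item The centipede and broom theorems \cite[Theorems~5 and~7]{BzM12} are proved
in full from the definitions. The work lies in Lemma~\ref{lem:slow} and
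Theorem~\ref{thm:chain}, whose proofs together take less than a page.
\item The proof uses just two properties of knowledge: what is known is true,
and whether it is known depends only on the knower's state. It therefore treats
knowledge and common knowledge alike, and gives the nested common knowledge
theorem of~\cite{BzM13}, for finite sets of nodes, with no further argument.
\item For completeness, the two coordination theorems
\cite[Theorems~6 and~8]{BzM12} are derived in the same terms. The first of these
assumes perfect recall, as it does in~\cite{BzM12}.
\end{itemize}

Sections~\ref{sec:sem} and~\ref{sec:model} fix the semantics and the model, and
Section~\ref{sec:prev} reviews the earlier proofs. Section~\ref{sec:slow}
presents the new argument, which Sections~\ref{sec:nested} and~\ref{sec:common}
apply to nested and to common knowledge. Section~\ref{sec:conc} concludes. All
proofs are given in the Appendix.

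\section{Node-based Knowledge and Local Facts}\label{sec:sem}

We use the runs and systems framework of~\cite{FHMV}, with the operators
of~\cite{BzM12}. There are finitely many agents, and times are natural numbers.
A system $\R$ is a set of runs, and $r_i(t)$ is the local state of agent~$i$ at
time~$t$ in run~$r$. For a node $\alpha=\node{i,t}$ we write $r\sim_\alpha r'$
when $r_i(t)=r'_i(t)$.

A \emph{fact} is any property of runs, and $(\R,r)\sat\vphi$ means that $\vphi$
holds in~$r$. We say that $\vphi$ \emph{implies} $\psi$ if $\psi$ holds in every
run of $\R$ in which $\vphi$ does. The fact $\occ{t}$ says that event~$e$ occurs
by time~$t$, and $\occurs$ says that it occurs at some time. For a node $\alpha$
and a nonempty set of nodes~$A$:
\begin{itemize}
\item $K_\alpha\psi$ holds in $r$ if $\psi$ holds in all $r'\in\R$ with
$r\sim_\alpha r'$;
\item $E_A\psi$ holds in $r$ if $K_\alpha\psi$ does for all $\alpha\in A$;
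\item $C_A\psi$ holds in $r$ if $(E_A)^m\psi$ does for all $m\ge1$.
\end{itemize}

\begin{definition}[Local fact, cf.~\cite{ChM}]
A fact is \emph{local} to the node $\alpha$ if it has the same truth value in any
two runs $r,r'\in\R$ with $r\sim_\alpha r'$.
\end{definition}

All that we need about the operators is contained in the following standard
lemma.

\begin{lemma}\label{lem:local}
Let $A$ be a nonempty set of nodes.
\begin{enumerate}
\item[(a)] $C_A\psi$ implies $\psi$ and is local to every node of $A$.
\item[(b)] Every fact that implies $\psi$ and is local to every node of $A$
implies $C_A\psi$.
\end{enumerate}
Moreover, $K_\alpha\psi$ is the same fact as $C_{\{\alpha\}}\psi$.
\end{lemma}

\section{The Bounded-Delay Model}\label{sec:model}

We work in the context $\gamma^{\mathsf{max}}$ of~\cite{BzM12,BzM13}. Agents are
connected by directed channels, and each channel $(i,j)$ has a finite integer
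bound $\bij\ge1$. To compare runs in which different messages are sent, we attach
delays to \emph{slots}. For each channel $(i,j)$ and time~$t$ there are slots
numbered $1,2,\ldots$, all with \emph{source} $\node{i,t}$. Slot~$m$ carries the
$m$th message that $i$ sends to~$j$ at time~$t$, and is empty if there is none.

\begin{itemize}
\item \emph{Environment.} The environment chooses the agents' initial states and
the external inputs at each node. For each slot from $\node{i,t}$ to~$j$ it also
chooses an \emph{arrival node} $\node{j,t'}$, where $t<t'\le t+\bij$. The slot is
\emph{slow} if $t'=t+\bij$. Inputs and arrival nodes are chosen freely. The
events of a run are distinct, so a given input~$e$ occurs at most once.
\item \emph{Agents.} The agents follow a deterministic protocol. The local state
at $\node{j,t}$ is determined by $t$, by $j$'s previous state (its initial state
if $t=0$), and by the inputs and messages that arrive at $\node{j,t}$. This state
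determines the actions taken and the messages sent at $\node{j,t}$.
\end{itemize}
The environment's choices thus determine a run, and from now on $\R$ is the set
of all runs so obtained. The arrival time of an empty slot has no effect. When we
start from a given run~$r$, we take its empty slots to be slow.

Agents have \emph{perfect recall} if their current states determine their earlier
ones. In the \emph{full information protocol} $\fip$, which is the protocol
assumed in~\cite{BzM12}, an agent's state is its complete timed history, and it
sends this state on every outgoing channel in every round. We assume neither of
these except where we say so.

\section{Earlier Results and Proofs}\label{sec:prev}

Lamport~\cite{Lam} ordered the events of a run by message chains, and Chandy and
Misra~\cite{ChM} showed that in asynchronous systems nested knowledge is gained
only along such chains. For systems with delay bounds, Ben-Zvi and Moses added a
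second order, which depends only on the network.

\begin{definition}[Causality and bound guarantee~\cite{Lam,BzM10}]
Fix $r\in\R$. The relations $\spc$ and $\tspc$ are the smallest reflexive and
transitive relations on nodes such that
\begin{enumerate}
\item $\node{i,t}\spc\node{i,t+1}$ and $\node{i,t}\tspc\node{i,t+1}$;
\item $\xi\spc\xi'$ whenever a slot with source $\xi$ arrives at $\xi'$ in~$r$;
and
\item $\node{i,t}\tspc\node{j,t+\bij}$ for every channel $(i,j)$.
\end{enumerate}
\end{definition}

Under $\fip$ every channel carries a message in every round, so empty slots add
nothing and $\spc$ is exactly the potential causality relation of~\cite{BzM12}.
For other protocols it is the \emph{syncausality} relation
of~\cite{BzM10,BzM13}, in which silence counts as a slow message. Every slot
arrives by its deadline, so $\theta\tspc\theta'$ implies $\theta\spc\theta'$.
Every slot takes at least one round, so if $\theta\spc\theta'$ and
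$\theta\ne\theta'$ then $\theta$ is strictly earlier than~$\theta'$.

\begin{definition}[Uneven centipede and broom~\cite{BzM12}]
An \emph{uneven centipede} for $\node{\alpha_0,\ldots,\alpha_k}$ in $r$ is a chain
$\alpha_0=\theta_0\spc\theta_1\spc\cdots\spc\theta_k=\alpha_k$ with
$\theta_h\tspc\alpha_h$ for $0<h<k$. An \emph{uneven broom} for
$\node{\alpha_0,A}$ in $r$ is a node $\theta$ with $\alpha_0\spc\theta$ and
$\theta\tspc\alpha$ for all $\alpha\in A$.
\end{definition}

The proof of the centipede theorem in~\cite{BzM12} follows~\cite{BzM10}. It rests
on three substantive lemmas, stated there without proof as Lemmas~3, 5 and~6. The
first builds a run that agrees with $r$ on a past cone and has no inputs or early
deliveries outside it. The second finds an early delivery that bridges the gap
between $\spc$ and~$\tspc$. The third is the theorem for a single knowledge
operator. The inductive step finds a centipede in the auxiliary run and splits
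into cases according to its last link that is not a guarantee. It replaces the
tail by copies of a bridging node, and compares past cones to show that the
result is present in~$r$. For the broom theorem, the centipede theorem is applied
to a formula of depth $|A|(d+1)$, where $d$ is the length of the time interval
concerned, and the pigeonhole principle finds a node that repeats $|A|$ times.

Nested common knowledge is treated in~\cite{Bz11,BzM13}, where the corresponding
structure is called a generalized centipede or a centibroom.
Gonczarowski~\cite[Chapter~6]{Gon} adapts the syncausal machinery to general
timing constraints on responses. He also allows continuous time and infinitely
many agents, which we do not.

Several of our ingredients are borrowed. Slowing down the complement of a past
cone is the construction in Lemma~3 of~\cite{BzM12}, and Nataf and
Moses~\cite{NM} use a related one in asynchronous systems. The observation that
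only an early delivery can outrun $\tspc$ underlies Lemma~5 of~\cite{BzM12}.
Looking for two neighboring runs on which a fact differs is a classical device;
see for example~\cite{FLP}. What is new, to our knowledge, is to choose the
slowed sets to be \emph{minimal and nested}, so that their first nodes already
form the required structure.

\section{Local Facts and Slowed Runs}\label{sec:slow}

Fix a run $r$ and a time horizon $T$. Throughout this section $\spc$ refers to
this one run.

\begin{definition}[Slowed run]
A set $F$ of nodes with times at most $T$ is \emph{closed} if, whenever
$\theta\in F$ and $\theta\spc\theta'$ with $\theta'$ of time at most~$T$, also
$\theta'\in F$. The run $r^F\in\R$ is obtained by making the same environment
choices as in~$r$, except that
\begin{enumerate}
\item the external inputs at nodes of $F$ are omitted, and
\item every slot whose arrival node in $r$ belongs to $F$ is made slow.
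\end{enumerate}
\end{definition}

Thus $r^\emptyset=r$. Restoring a single node $\theta$ of a closed set can be
noticed only at nodes to which $\theta$ has a guarantee.

\begin{lemma}\label{lem:slow}
Let $F$ be closed, let $\theta\in F$, and let $\alpha$ be a node of time at
most~$T$. Unless $\theta\tspc\alpha$, we have
$r^F\sim_\alpha r^{F\setminus\{\theta\}}$.
\end{lemma}

Applying the lemma to minimal slowdowns gives the next theorem. It mentions no
knowledge operators, and all of the gain theorems below are instances of it.

\begin{theorem}[Chain Theorem]\label{thm:chain}
Let the external input $e$ occur at $\alpha_0$ in $r\in\R$, and let
$\vphi_0=\occurs$. For $h=1,\ldots,k$, let $A_h$ be a finite set of nodes, and
let $\vphi_h$ be a fact that implies $\vphi_{h-1}$ and is local to every node
of~$A_h$. If $(\R,r)\sat\vphi_k$, then $r$ contains a chain
\[\alpha_0=\theta_0\spc\theta_1\spc\cdots\spc\theta_k\]
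such that $\theta_h\tspc\alpha$ for all $1\le h\le k$ and $\alpha\in A_h$.
\end{theorem}

The proof starts from the causal future $F_0$ of $\alpha_0$. It takes $F_h$ to be
a minimal closed subset of $F_{h-1}$ whose slowdown falsifies~$\vphi_h$, and
$\theta_h$ to be a first node of~$F_h$. As an illustration, consider this run of
$\fip$:

\begin{quote}\itshape
Ann receives $e$ at time $0$. The only channels lead from her to Bob, with bound
$3$, and from her to Carol, with bound $10$. Her first message to Carol arrives
at time $1$, and all other messages are slow.
\end{quote}

Let $T=3$, $\vphi_1=K_{\node{\mathrm{Bob},3}}\occurs$ and
$\vphi_2=K_{\node{\mathrm{Carol},1}}\vphi_1$. Bob hears by time~$3$ however slow
the messages are, so $\vphi_1$ can be falsified only by cancelling the input.
Hence $F_1=F_0$ and $\theta_1=\node{\mathrm{Ann},0}$. To falsify $\vphi_2$ it is
enough to delay Carol's message. Hence $F_2$ consists of Carol's nodes at times
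$1,2,3$, and $\theta_2=\node{\mathrm{Carol},1}$.

\section{Nested Knowledge and Centipedes}\label{sec:nested}

Taking each $A_h$ to be a single node gives the centipede theorem.

\begin{theorem}[Knowledge Gain]\label{thm:centipede}
Let the external input $e$ occur at $\alpha_0$ in $r\in\R$, and let $\psi$ imply
$\occurs$. If $(\R,r)\sat K_{\alpha_k}\cdots K_{\alpha_1}\psi$, then $r$ contains
an uneven centipede for $\node{\alpha_0,\ldots,\alpha_k}$.
\end{theorem}

Write $t_h$ for the time of $\alpha_h$. Theorem~5 of~\cite{BzM12} is the case
$\psi=K_{\alpha_0}\occ{t_0}$, and the version in the appendix of that paper is
the case $\psi=\occ{t_1}$.

Local facts also arise directly from coordination. A \emph{response problem}
specifies an external input~$e$ and $k$ responses, the $h$th being an action of
agent~$i_h$. A solution performs each response once in every run in which $e$
occurs, and performs none in other runs. We write $t_h$ for the time of
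response~$h$.

\begin{definition}[Weakly Timed Response~\cite{BzM12}]
Given integers $\delta_1,\ldots,\delta_{k-1}$, this is the response problem in
which $t_{h+1}\ge t_h+\delta_h$ must hold for $1\le h<k$ whenever $e$ occurs.
\end{definition}

\begin{theorem}\label{thm:wtr}
Suppose that agents have perfect recall and that $\R$ solves Weakly Timed
Response. Let $e$ occur at $\alpha_0=\node{i_0,t_0}$ in $r\in\R$, and let
$t_1,\ldots,t_k$ be the response times in~$r$. Put
$s_h=t_k-\sum_{j=h}^{k-1}\delta_j$ and $\beta_h=\node{i_h,s_h}$. Then
\[(\R,r)\sat K_{\beta_k}\cdots K_{\beta_1}\occ{s_1}.\]
Under $\fip$ the same holds with $\occ{t_1}$ in place of $\occ{s_1}$.
\end{theorem}

These are the two forms of \cite[Theorem~6]{BzM12}, as stated in the appendix and
in the body of that paper respectively. By Theorem~\ref{thm:centipede}, the run
contains an uneven centipede for $\node{\alpha_0,\beta_1,\ldots,\beta_k}$.

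\section{Common Knowledge and Brooms}\label{sec:common}

Common knowledge is local to all of its nodes at once. It therefore takes a
single step of the Chain Theorem, and need not be unfolded into nested knowledge.

\begin{theorem}[Common Knowledge Gain]\label{thm:broom}
Let the external input $e$ occur at $\alpha_0$ in $r\in\R$, let $\psi$ imply
$\occurs$, and let $A_1,\ldots,A_k$ be finite nonempty sets of nodes. If
$(\R,r)\sat C_{A_k}\cdots C_{A_1}\psi$, then $r$ contains a chain
$\alpha_0\spc\theta_1\spc\cdots\spc\theta_k$ with $\theta_h\tspc\alpha$ for all
$1\le h\le k$ and $\alpha\in A_h$. In particular, for $k=1$, the run contains an
uneven broom for $\node{\alpha_0,A_1}$.
\end{theorem}

The case $k=1$ with $\psi=\occ{t}$, for any~$t$, covers
\cite[Theorem~7]{BzM12}. When all nodes of $A_1,\ldots,A_k$ have the same time,
the chain is the centibroom of~\cite{BzM13}.

\begin{definition}[Tightly Timed Response~\cite{BzM12}]
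Given integers $\delta_1,\ldots,\delta_k$, this is the response problem in which
$t_h-t_g=\delta_h-\delta_g$ must hold for $1\le g,h\le k$ whenever $e$ occurs.
\end{definition}

\begin{theorem}\label{thm:ttr}
Suppose that $\R$ solves Tightly Timed Response, and let $e$ occur at $\alpha_0$
in $r\in\R$. Let $A$ be the set of nodes at which the responses are performed
in~$r$, and let $t$ be the earliest of their times. Then $(\R,r)\sat C_A\occ{t}$.
\end{theorem}

This is \cite[Theorem~8]{BzM12}. By Theorem~\ref{thm:broom}, the run contains an
uneven broom for $\node{\alpha_0,A}$.

\section{Conclusions}\label{sec:conc}

Centipedes and brooms have the same explanation: their nodes are first nodes of
minimal slowdowns that falsify local facts. Like the earlier proof, ours needs to
know that a modified run looks unchanged at certain nodes, and
Lemma~\ref{lem:slow} establishes this from the model. The other steps of the
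earlier proof disappear. There is no separate one-operator theorem, no bridging
node to locate, no centipede to repair, and no pigeonhole argument. The chain is
built from the causality relation of the given run alone, so nothing has to be
transported between runs.

The argument uses finiteness to obtain minimal sets and first nodes. We have not
examined whether it extends to the continuous-time models of~\cite{Gon}.

\appendix
\section{Proofs}

The proofs below use no outside results.

\restate{Lemma~\ref{lem:local}}{For nonempty $A$: (a) $C_A\psi$ implies $\psi$
and is local to every node of~$A$; (b) every fact with these two properties
implies $C_A\psi$. Moreover, $K_\alpha\psi$ is $C_{\{\alpha\}}\psi$.}

\begin{proof}
Let $\sim_A$ be the equivalence relation generated by the equivalence relations
$\sim_\alpha$, $\alpha\in A$. By definition, $C_A\psi$ holds in $r$ exactly when
$\psi$ holds throughout the $\sim_A$-class of~$r$. This gives (a) and the last
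claim. A fact that is local to every node of $A$ is constant on each class, which
gives~(b).
\end{proof}

\restate{Lemma~\ref{lem:slow}}{Let $F$ be closed, let $\theta\in F$, and let
$\alpha$ have time at most~$T$. Unless $\theta\tspc\alpha$, we have
$r^F\sim_\alpha r^{F\setminus\{\theta\}}$.}

\begin{proof}
Let $\alpha=\node{j,t}$, assume that $\theta\tspc\alpha$ fails, and argue by
induction on~$t$. The environment's choices in the two runs differ only on the
inputs at $\theta$ and on the slots that arrive at $\theta$ in~$r$. In either
run, such a slot arrives at $\theta$ or at a later node of the same agent, and
$\alpha$ is not one of these nodes. So the same inputs and the same slots arrive
at $\alpha$ in both runs.

Consider a slot that arrives at $\alpha$ in these runs, and let $\xi$ be its
source. Its arrival node $\xi'$ in $r$ has time at most $t\le T$, since slots are
only ever postponed. Suppose that $\theta\tspc\xi$. Then
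$\theta\spc\xi\spc\xi'$, so $\xi'\in F$ and the slot is slow in~$r^F$. This gives
$\theta\tspc\xi\tspc\alpha$, a contradiction. The induction hypothesis therefore
applies to~$\xi$, and the slot has the same content in both runs.

Finally, $j$ has the same previous state in both runs. For $t=0$ this is its
initial state. For $t>0$ the induction hypothesis applies to $\node{j,t-1}$,
because $\theta\tspc\node{j,t-1}$ would give $\theta\tspc\alpha$. Hence the state
at $\alpha$ is the same in both runs.
\end{proof}

\restate{Theorem~\ref{thm:chain}}{Let the external input $e$ occur at $\alpha_0$
in~$r$, and let $\vphi_0=\occurs$. For $1\le h\le k$, let $\vphi_h$ imply
$\vphi_{h-1}$ and be local to every node of the finite set~$A_h$. If $\vphi_k$
holds in~$r$, there is a chain $\alpha_0=\theta_0\spc\cdots\spc\theta_k$ with
$\theta_h\tspc\alpha$ for all $1\le h\le k$ and $\alpha\in A_h$.}

\begin{proof}
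Let $T$ bound the times of $\alpha_0$ and of all nodes in $A_1,\ldots,A_k$. Let
$F_0$ be the set of nodes $\theta$ of time at most $T$ with $\alpha_0\spc\theta$.
It is finite and closed, and $\vphi_0$ fails in $r^{F_0}$ because $e$ is omitted.
For $h=1,\ldots,k$ in turn, choose
\begin{center}
an inclusion-minimal closed set $F_h\subseteq F_{h-1}$ such that $\vphi_h$ fails
in $r^{F_h}$.
\end{center}
The set $F_{h-1}$ itself is a candidate, since $\vphi_h$ implies $\vphi_{h-1}$.

Call $\theta\in F_h$ a \emph{first node} of $F_h$ if no other $\xi\in F_h$ has
$\xi\spc\theta$. Let $h\ge1$ and let $\theta$ be a first node of~$F_h$. Then
$F_h\setminus\{\theta\}$ is closed, so by minimality $\vphi_h$ holds in
$r^{F_h\setminus\{\theta\}}$, while it fails in $r^{F_h}$. By locality, the two
runs have different states at every $\alpha\in A_h$. Lemma~\ref{lem:slow} now
gives $\theta\tspc\alpha$ for every $\alpha\in A_h$.

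It remains to link first nodes into a chain. The set $F_k$ is nonempty, because
$\vphi_k$ holds in $r^\emptyset=r$. Let $\theta_k$ be an earliest node of~$F_k$.
For $h=k,\ldots,1$, let $\theta_{h-1}$ be earliest among the nodes
$\xi\in F_{h-1}$ with $\xi\spc\theta_h$; the node $\theta_h$ is one of these.
Since $\spc$ is transitive and strictly increases time between distinct nodes,
each $\theta_h$ is a first node of~$F_h$. The only first node of $F_0$
is~$\alpha_0$.
\end{proof}

\restate{Theorem~\ref{thm:centipede}}{If the external input $e$ occurs at
$\alpha_0$ in~$r$, $\psi$ implies $\occurs$, and
$K_{\alpha_k}\cdots K_{\alpha_1}\psi$ holds in~$r$, then $r$ contains an uneven
centipede for $\node{\alpha_0,\ldots,\alpha_k}$.}

\begin{proof}
By Lemma~\ref{lem:local}, Theorem~\ref{thm:chain} applies with
$A_h=\{\alpha_h\}$ and $\vphi_h=K_{\alpha_h}\cdots K_{\alpha_1}\psi$ for
$h\ge1$. In the resulting chain $\theta_k\tspc\alpha_k$, hence
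$\theta_k\spc\alpha_k$, so we may replace $\theta_k$ by~$\alpha_k$.
\end{proof}

\restate{Theorem~\ref{thm:wtr}}{In a solution to Weakly Timed Response with
perfect recall, $K_{\beta_k}\cdots K_{\beta_1}\occ{s_1}$ holds in the given
run~$r$. Under $\fip$, so does $K_{\beta_k}\cdots K_{\beta_1}\occ{t_1}$.}

\begin{proof}
In any run of a solution to a response problem,
\begin{equation}\tag{$*$}
\text{if a response is performed at $\alpha$, then $e$ occurs at a node $\xi$
with $\xi\spc\alpha$.}
\end{equation}
Indeed, the fact that this response is performed at $\alpha$ is local to $\alpha$
and implies $\occurs$, so Theorem~\ref{thm:chain} applies with $k=1$. In
particular, no response precedes~$e$.

The constraints give $s_h\ge t_h$, so each $\beta_h$ is a node. Let $\vphi_h$ be
the fact that response~$h$ is performed by time~$s_h$. It is local to $\beta_h$
by perfect recall. Since $s_{h+1}-\delta_h=s_h$, the fact $\vphi_{h+1}$ implies
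$\vphi_h$, and by $(*)$ the fact $\vphi_1$ implies $\occ{s_1}$. By
Lemma~\ref{lem:local}(b) and induction on~$h$, the fact $\vphi_h$ implies
$K_{\beta_h}\cdots K_{\beta_1}\occ{s_1}$. The first claim follows because
$\vphi_k$ holds in~$r$.

Under $\fip$, let $\vphi'_h$ say that $\vphi_h$ holds and that $e$ occurs
at~$\alpha_0$. In any run satisfying $\vphi'_h$ we have $\alpha_0\spc\beta_h$,
by~$(*)$. Complete histories are passed along this chain, so the state at
$\beta_h$ records that $e$ occurred at~$\alpha_0$. Hence $\vphi'_h$ is local
to~$\beta_h$. Applying $(*)$ to $r$ gives $t_0\le t_1$, so $\vphi'_1$ implies
$\occ{t_1}$. The same induction, with $\vphi'_h$ in place of $\vphi_h$, proves
the second claim.
\end{proof}

\restate{Theorem~\ref{thm:broom}}{Let $A_1,\ldots,A_k$ be finite and nonempty. If
the external input $e$ occurs at $\alpha_0$ in~$r$, $\psi$ implies $\occurs$, and
$C_{A_k}\cdots C_{A_1}\psi$ holds in~$r$, there is a chain
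$\alpha_0\spc\theta_1\spc\cdots\spc\theta_k$ with $\theta_h\tspc\alpha$ for all
$1\le h\le k$ and $\alpha\in A_h$.}

\begin{proof}
By Lemma~\ref{lem:local}(a), Theorem~\ref{thm:chain} applies with
$\vphi_h=C_{A_h}\cdots C_{A_1}\psi$ for $h\ge1$.
\end{proof}

\restate{Theorem~\ref{thm:ttr}}{In a solution to Tightly Timed Response, if $A$
is the set of response nodes of a run~$r$ in which $e$ occurs, and $t$ is their
earliest time, then $C_A\occ{t}$ holds in~$r$.}

\begin{proof}
Let $\alpha_h$ be the node of response~$h$ in~$r$, and let $\vphi$ be the fact
that, for every~$h$, response~$h$ is performed at~$\alpha_h$. If one response is
performed then all are, and its time fixes theirs. So for each single~$h$, the
fact $\vphi$ is equivalent to response~$h$ being performed at~$\alpha_h$, and is
therefore local to~$\alpha_h$. By $(*)$, whose proof did not use perfect recall,
$\vphi$ implies $\occ{t}$. Since $\vphi$ holds in~$r$,
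Lemma~\ref{lem:local}(b) gives the claim.
\end{proof}

\end{document}
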